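# On the Price of Ending Statistical Discrimination: A High-Dimensional Gaussian Bandit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a government must spend to repair social learning in the Bayesian version of the hiring model of Komiyama and Noda (2020). Workers have $d$ standard normal characteristics, and the two groups have independent isotropic normal coefficients. In each of $N$ rounds, $K$ majority candidates compete with a fixed number of minority candidates, about whom initial data are scarce. We take $K\to\infty$ with $d\ge K^7$ and $\log(N/d)$ proportional to $K$. Although beliefs are correct, laissez-faire nearly excludes the minority for an exponentially long time, with probability tending to one. We prove a lower bound on the budget of every subsidy mechanism and attain it, leading constant included, with temporary subsidies. Holding expected regret to $de^{wK}$, for a fixed $w>0$ below the laissez-faire exponent, costs order $d/K^{3/2}$ if majority data are also scarce. It costs order $d/K$ if the majority is already well known.

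## 1 Introduction

Statistical discrimination can be sustained by the data that hiring generates. Firms learn to evaluate a group by employing its members, and they seldom employ members of a group that they cannot evaluate. Komiyama and Noda (2020, henceforth KN) formalize this idea as a linear contextual bandit played by myopic firms. They show that an unlucky initial sample can shut a minority out of the market. Their remedy, the *hybrid mechanism*, achieves $\tilde O(\sqrt N)$ regret over $N$ rounds with a subsidy of $\tilde O(1)$.

This paper asks how far that budget can be reduced. The notation $\tilde O(1)$ hides the number $d$ of characteristics that firms must learn to interpret, and KN's optimality results compare subsidy rules that implement one given decision rule. We optimize over all mechanisms and find the exact asymptotic trade-off between budget and regret.

We use the Bayesian version of their model, with standard normal characteristics and independent, identically distributed normal coefficients for the two groups. The government knows no more about the coefficients than firms do. Each round brings $K$ majority candidates and a fixed number of minority candidates, and minority data are initially scarce. All results concern the limit $K\to\infty$ with $d\ge K^7$ and $\log(N/d)$ proportional to $K$. This regime includes KN's case of about $\log N$ majority candidates, with polylogarithmically many characteristics.

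First, we show that laissez-faire fails without any bad luck. With few observations, firms correctly rate every minority candidate as close to average, and an average candidate rarely beats the best of $K$ rivals. With probability tending to one, the minority is nearly excluded for $d\,2^{(1-o(1))K}$ rounds or until the horizon ends.

Our main results give the best regret exponent attainable with a given budget. In a *new* market, where both groups are poorly known, lowering the exponent requires a budget of order $d/K^{3/2}$. An optimal policy directs almost all of the first jobs to the minority and then stops. In an *established* market, where the majority is already well known, the required budget has order $d/K$. An optimal policy posts a hiring bonus that declines with each minority hire. In both markets, the upper and lower bounds on the budget have the same leading constant.

Thus, no mechanism has a budget independent of $d$, and delay multiplies the cost by order $\sqrt K$. There is also considerable room to improve on the hybrid index subsidy rule, which spends at least order $d^{3/2}$ in this environment.

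## 2 Related Literature

**Statistical Discrimination.** The disadvantage of being evaluated imprecisely goes back to Phelps (1972) and, in contests among candidates, to Cornell and Welch (1996). Baek and Makhdoumi (2023) let the precision of evaluation depend on recent hiring. They find a threshold below which a group's hiring rate vanishes, and they study short-term interventions. The feedback loop in our model is of their kind. We derive it from regression and compute the minimum cost of breaking it.

**Social Learning.** Frazier et al. (2014) study the trade-off between payments and discounted rewards. Logarithmic lower bounds on payments are known for fixed arms, with or without features (Wang and Huang, 2018; Wang et al., 2021). Kannan et al. (2017) bound from below the payments needed for fairness under adversarial contexts and limited information. When agents are diverse, Chen et al. (2018) obtain payments that do not grow with the horizon. Agrawal and Tulabandhula (2020) ask for lower bounds on the payments that a given regret guarantee requires. We know of no earlier matching bounds of this kind for diverse stochastic contexts.

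**Multi-armed Bandit.** Under various conditions, diverse contexts give the greedy algorithm low regret (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024). The failures studied by KN, Banihashem et al. (2023), and Slivkins et al. (2025) arise from misleading early observations. Ours occurs on typical sample paths.

The closest technical work is Singhvi et al. (2026). They consider one coefficient vector, a fixed number of candidates, and a horizon proportional to $d$. They prove that the norm of the posterior mean is asymptotically independent of the policy, and deduce that greedy selection is asymptotically optimal. Our Lemma 6 is a quantitative version of their first result for growing pools and longer horizons. It uses the same posterior identity, which also appears in Deshpande and Montanari (2012). With two coefficient vectors, the policy controls how the data are divided, and greedy selection is far from optimal.

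## 3 Model

**Basic Setting.** Firms $n=1,\dots,N$ arrive in order. Firm $n$ meets $K$ candidates from group 1 (the majority) and $k$ from group 2 (the minority), and hires one of them, $\iota(n)$. Candidate $i$ has group $g(i)$, characteristics $x_i\sim\mathcal N(0,I_d)$, and skill
$$y_i=q_i+\epsilon_i,\qquad q_i=x_i'\theta_{g(i)},\qquad \epsilon_i\sim\mathcal N(0,\sigma^2).$$
The coefficients satisfy $\theta_g\sim\mathcal N(0,I_d/d)$. All characteristics, errors, and coefficients are independent. Skill becomes public upon hiring.

Before round 1, the public observes $N_g^{(0)}$ randomly sampled workers of group $g$. Let $N_g(n)$ be the number of group-$g$ observations available before round $n$, including this initial sample. Let $X_g(n)$ and $Y_g(n)$ list their characteristics and skills.

**Prediction.** Let $\mathcal F_n$ contain everything observed before the candidates of round $n$ arrive, including earlier rejected candidates and the government's random seed. Put
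$$\lambda=\sigma^2d,\qquad D=(1+\sigma^2)d.$$
Given $\mathcal F_n$, the coefficient $\theta_g$ is normal with mean and covariance
$$\hat\theta_g(n)=(X_g'X_g+\lambda I_d)^{-1}X_g'Y_g,\qquad \Sigma_g(n)=\sigma^2(X_g'X_g+\lambda I_d)^{-1}.$$
The estimated skill is $\hat q_i=x_i'\hat\theta_{g(i)}(n)$. Its standard deviation within group $g$ is $r_g(n)=\|\hat\theta_g(n)\|$, which we call the group's *spread*.

**Mechanism.** The government offers subsidies $s_i(n)\ge0$, which may depend on $\mathcal F_n$ and on the characteristics of all current candidates. The firm maximizes $\hat q_i+s_i(n)$, and the government may break ties. Following KN, we call a subsidy rule an *index policy* if $s_i(n)$ depends only on $n$, $x_i$, and the data of group $g(i)$. *Laissez-faire* offers no subsidy.

**Regret and Budget.** Define
$$\mathrm{Reg}=\sum_{n=1}^N\Big(\max_i q_i-q_{\iota(n)}\Big),\qquad \mathrm{Sub}=\sum_{n=1}^N s_{\iota(n)}(n),$$
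where the maximum is over the candidates of round $n$. Our object of study is
$$\mathrm{Reg}^*(B)=\inf\{\mathbb E[\mathrm{Reg}]:\ \mathbb E[\mathrm{Sub}]\le B\},$$
with the infimum taken over all mechanisms.

## 4 Laissez-Faire

### 4.1 Many Characteristics and Scarce Data

**Assumption 1 (Many Characteristics).** The parameters $k\ge1$ and $\sigma>0$ are fixed, $K\to\infty$, $d\ge K^7$, and $K^{-1}\log(N/d)\to\nu\in(0,\infty)$.

**Assumption 2 (Scarce Minority Data).** $1\le N_2^{(0)}\le d/K^2$ and $1\le N_1^{(0)}\le N$.

Assumption 1 allows $K$ to grow arbitrarily slowly with $d$. Assumption 2 allows the minority to start with more data than the majority.

### 4.2 Exclusion under Correct Beliefs

For $w>0$, let $T_w=\min\{N,\lfloor de^{wK}\rfloor\}$.

**Theorem 1 (Exclusion with Probability Tending to One).** Suppose Assumptions 1 and 2, and fix $0<w<\log2$. Under laissez-faire, the number of minority hires in the first $T_w$ rounds, divided by $d/K$, tends to zero in probability. Moreover,
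$$\mathbb E[\mathrm{Reg}]=d\exp\{(\min\{\nu,\log2\}+o(1))K\}.$$
The first conclusion also holds when $\theta_1=\theta_2$ is a fixed unit vector and firms use the same ridge estimator.

*Proof.* See Appendix B.2.

A proportional share of these jobs would be $kT_w/(K+k)$, which exceeds $d/K$ by a factor exponential in $K$. For comparison, KN's Theorem 2 treats $d=1$ and bounds the probability of exclusion below by an inverse polylogarithm of $N$.

To see why exclusion occurs, note that $r_g^2\approx N_g/D$ while $N_g$ is small relative to $d$. This holds whichever workers are hired. The majority wins most early jobs by its numbers, so its spread grows faster and it wins still more often. Eventually a minority candidate is hired essentially only when all $K$ rivals look no better than average, an event of probability about $2^{-K}$.

## 5 The Optimal Budget in a New Market

**Definition 1 (New Market).** The market is *new* if $N_1^{(0)}\le d/K^2$.

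Let $\Phi$ be the standard normal distribution function. For $a,s\ge0$, define
$$\Lambda(a,s)=\min_{z\ge0}\Big\{\frac{z^2}{2}-\log\Phi(s+\sqrt a\,z)\Big\}.$$
Suppose that the majority is well known, the minority has $aD/K$ observations, and a minority hire earns a bonus $s$. Then the wait for such a hire is about $e^{K\Lambda(a,s)}$ rounds. The function $\Lambda(a,0)$ decreases continuously from $\log2$ to $0$. We also define
$$c_k=\int_0^\infty\Phi(-t)^k\,dt,$$
the expected negative part of the maximum of $k$ standard normal variables.

**Definition 2 (Front-Loaded Subsidy Rule).** Fix $a>0$ and let $\delta=K^{-3/4}$. In the first $\lceil aD/K\rceil$ rounds, the rule offers
$$s_i=\delta+\delta\log\big(1+e^{-\hat q_i/\delta}\big)$$
for each minority candidate $i$. It offers nothing else.

This index policy compensates the firm for a negative estimated skill and adds a small bonus.

**Theorem 2 (Budget–Regret Frontier in a New Market).** Suppose Assumptions 1 and 2, and let the market be new. For every $\beta\ge0$,
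$$\lim\frac1K\log\frac{\mathrm{Reg}^*(\beta DK^{-3/2})}{d}=\min\Big\{\nu,\ \Lambda\Big(\big(\tfrac{3\beta}{2c_k}\big)^{2/3},0\Big)\Big\}.$$
For $\beta>0$, front-loaded subsidy rules within the budget come arbitrarily close to this exponent.

*Proof.* See Appendix B.3.

While the majority remains unknown, its candidates are all rated near zero. The $j$th minority hire then costs about $c_k\sqrt{j/D}$ on average. Summing over $j\le aD/K$ gives $\frac23c_ka^{3/2}DK^{-3/2}$.

The lower bound must rule out a tempting alternative, which is to skip expensive rounds and wait for bargains. Each skipped round gives the majority another observation. We show that once the majority has even a small fraction of $aD/K$ observations, almost every further minority hire costs far more than before. The exception is waiting about $e^{K\Lambda(a,0)}$ rounds per hire, which itself incurs the stated regret.

## 6 The Optimal Budget in an Established Market

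**Definition 3 (Established Market).** The market is *established* if $N_1^{(0)}/d\to\infty$.

Here, skipped rounds no longer strengthen the majority, and it pays to wait for bargains. For $w>0$, define
$$p(a,w)=\min\{s\ge0:\Lambda(a,s)\le w\},\qquad \Gamma(w)=\int_0^\infty p(a,w)\,da.$$
Lemma 7 shows that $\Gamma$ is a continuous decreasing bijection from $(0,\log2]$ onto $[0,\infty)$.

**Definition 4 (Declining Subsidy Rule).** Fix $w>0$. When $j$ minority workers have been hired since round 1, the rule offers $p(jK/D,w)$ for each minority candidate and nothing for majority candidates.

This index policy posts the smallest bonus that keeps the wait for a minority hire near $e^{wK}$. It expires after $O(d/K)$ such hires.

**Theorem 3 (Budget–Regret Frontier in an Established Market).** Suppose Assumptions 1 and 2, and let the market be established. For every $\beta\ge0$,
$$\lim\frac1K\log\frac{\mathrm{Reg}^*(\beta D/K)}{d}=\min\{\nu,\ \Gamma^{-1}(\beta)\}.$$
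For $\beta>0$, declining subsidy rules within the budget come arbitrarily close to this exponent.

*Proof.* See Appendix B.4.

The functions $\Lambda(\cdot,0)$ and $\Gamma$ are continuous and strictly decreasing, so both frontiers can be inverted.

**Corollary 4 (The Cost of Delay).** Suppose Assumptions 1 and 2. Fix $0<w<\min\{\nu,\log2\}$, and let $a_w$ solve $\Lambda(a_w,0)=w$. For any target $R=de^{(w+o(1))K}$, the least expected budget that secures $\mathbb E[\mathrm{Reg}]\le R$ is
$$\Big(\tfrac23c_ka_w^{3/2}+o(1)\Big)\frac{D}{K^{3/2}}\ \text{ in a new market},\qquad \big(\Gamma(w)+o(1)\big)\frac DK\ \text{ in an established market}.$$

For example, let $\log d=o(K)$ and $\nu<2\log2$. The target $\tilde O(\sqrt N)$ corresponds to $w=\nu/2$. It costs $\Theta(d/(\log N)^{3/2})$ in a new market and $\Theta(d/\log N)$ in an established one.

*Remark 1.* The lower bounds allow subsidies to depend on rejected candidates, while the upper bounds use index policies. KN show that such information lowers the cost of implementing a given decision rule. In our environment, it has no first-order value once the decision rule is also optimized.

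## 7 Comparison with the Hybrid Mechanism

KN's UCB index subsidy rule offers $b\sqrt{x_i'(X_g'X_g+\lambda I_d)^{-1}x_i}$ for a candidate of group $g$, where $b$ is the radius of a confidence ellipsoid. Their Bayesian radius satisfies $b\ge\sqrt\lambda$. So does their frequentist radius, when the assumed bound on $\|\theta_g\|$ is at least one. The hybrid index subsidy rule offers the same amount when it exceeds a fixed multiple of $r_g$, and nothing otherwise.

**Theorem 5 (Budget of the UCB and Hybrid Index Rules).** Suppose Assumptions 1 and 2, and let $b\ge\sqrt\lambda$ throughout. Under either rule, $\mathrm{Sub}\ge d^{3/2}/13$ with probability tending to one.

*Proof.* See Appendix B.5.

This is consistent with KN's $\tilde O(1)$ bound, which treats $d$ as constant. Their rules pay for uncertainty in all $d$ directions, whereas a firm needs compensation only for the gap between two estimated skills.

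## 8 Conclusion

With many characteristics, firms that hold correct beliefs can exclude a minority on almost every sample path. We have computed the least subsidy that shortens this exclusion to a given exponential scale. Temporary index subsidies attain it, and acting before firms have learned the majority saves a factor of order $\sqrt K$.

The results are asymptotic, and the condition $d\ge K^7$ has not been optimized. They rely on isotropic normal distributions and on independence between the groups' coefficients. The frontier for correlated coefficients, where majority data also teach firms about the minority, remains open.

## Appendix A Lemmas

Throughout the appendices, Assumptions 1 and 2 hold, $K$ is sufficiently large, and error terms are uniform over mechanisms. Assumption 1 implies $K^5\log N=o(d)$. The total number of workers, including the initial sample, is at most $N(K+k+2)<N^2$. We write $t^\pm=\max\{\pm t,0\}$.

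Each group has at least one noisy observation, so $r_g(n)>0$ almost surely. Let $M_g(n)$ be the largest value of $\hat q_i/r_g(n)$ among the group-$g$ candidates of round $n$. Given $\mathcal F_n$, these ratios are independent standard normal variables. Hence, under every mechanism, the pairs $(M_1(n),M_2(n))$ are i.i.d. across rounds, and their components are independent maxima of $K$ and $k$ standard normal variables. Since subsidies are nonnegative, a minority hire requires
$$s_{\iota(n)}(n)\ \ge\ r_1(n)M_1(n)-r_2(n)M_2(n).\tag{1}$$

**Lemma 6 (Sample Size Determines the Spread).** There is a nondecreasing function $v$, independent of the mechanism, such that
$$v(j)\ge\frac jD\Big(1-\frac{j+1}{d}\Big)\ \text{ for all }j,\qquad v(j)\ge1-\frac{\sigma^2d}{j-d-1}\ \text{ for }j>d+1,\tag{2}$$
and the following holds. Let $\mathcal G_n\in\mathcal F_n$ be the event that, for $g=1,2$,
$$v(\min\{N_g(n),Kd\})-K^{-2}\le r_g(n)^2\le\min\{N_g(n)/D,\,1\}+K^{-2}.$$
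Then $\mathcal G=\bigcap_{n\le N}\mathcal G_n$ has probability at least $1-N^{-8}$.

*Proof.* For a matrix $X$ with $d$ columns and singular values $t_l$, put
$$\Psi(X)=\frac1d\sum_l\frac{t_l^2}{t_l^2+\lambda}=1-\sigma^2\operatorname{tr}(X'X+\lambda I_d)^{-1}.$$
Then $0\le\Psi\le1$, and adding a row cannot decrease $\Psi$. Let $v(j)$ be the mean of $\Psi$ for $j$ independent standard normal rows.

*Step 1: the mean.* The Sherman–Morrison formula gives $v(j)=(j/d)\,\mathbb E[\xi/(1+\xi)]$. Here $\xi=x'(X_-'X_-+\lambda I_d)^{-1}x$, where $x$ is one row and $X_-$ contains the others. Since $\xi\le\|x\|^2/\lambda$, Jensen's inequality gives $v(j)\le j/D$.

For $j\le d-2$, projecting $x$ onto the null space of $X_-$ gives $\xi\ge W/\lambda$ with $W\sim\chi^2_{d-j+1}$. Since $\mathbb E[1/W]=1/(d-j-1)$, Jensen's inequality gives
$$\mathbb E\frac{\xi}{1+\xi}\ge\frac1{1+\lambda\mathbb E[1/W]}\ge\frac{d-j-1}{D}.$$
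This proves the first bound in (2), which is trivial for larger $j$. The second follows from the inverse Wishart identity $\mathbb E\operatorname{tr}(X'X)^{-1}=d/(j-d-1)$.

*Step 2: all possible samples.* The map $t\mapsto t^2/(t^2+\lambda)$ is $\lambda^{-1/2}$-Lipschitz. By Mirsky's inequality, the vector of singular values is $1$-Lipschitz in the Frobenius norm. Thus $\Psi$ is $(\sigma d)^{-1}$-Lipschitz. For a fixed set of $j$ workers, Gaussian concentration yields
$$\Pr\big[|\Psi-v(j)|>K^{-2}/2\big]\le2e^{-\sigma^2d^2/(8K^4)}.$$
There are at most $N^{2Kd}$ sets of at most $Kd$ workers. Because $K^5\log N=o(d)$, all of them satisfy $|\Psi-v(j)|\le K^{-2}/2$ except with probability $N^{-9}$. This covers adaptively chosen sets. For larger sets, monotonicity gives $v(Kd)-K^{-2}/2\le\Psi\le1$.

*Step 3: the posterior mean.* Since $\mathbb E[\|\theta_g\|^2\mid\mathcal F_n]=r_g^2+\operatorname{tr}\Sigma_g$, the process
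$$r_g(n)^2-\Psi(X_g(n))=\mathbb E\big[\|\theta_g\|^2-1\mid\mathcal F_n\big]$$
is a martingale. The chi-squared law gives $\mathbb E\,e^{u(\|\theta_g\|^2-1)}\le e^{2u^2/d}$ for $|u|\le d/4$. By the inequalities of Jensen and Doob, the martingale ever exceeds $K^{-2}/2$ in absolute value with probability at most $2e^{-d/(32K^4)}\le N^{-9}$. Combining the three steps proves the lemma. ∎

**Lemma 7 (The Waiting Exponent).**

(a) $\Lambda$ is continuous, positive, and strictly decreasing in each argument. It satisfies $\Lambda(0,0)=\log2$ and tends to zero as either argument tends to infinity.

(b) For $w>0$, the function $p(\cdot,w)$ is bounded and nonincreasing, and it has bounded support. The function $\Gamma$ is a continuous decreasing bijection from $(0,\log2]$ onto $[0,\infty)$.

(c) For all $a,s\ge0$,
$$\frac{e^{-K\Lambda(a,s)}}{6\sqrt K}\le\Pr\Big[M_1<s+\sqrt{\tfrac aK}\,M_2\Big]\le\Pr\Big[M_1\le s+\sqrt{\tfrac aK}\,M_2^+\Big]\le3k\sqrt K\,e^{-K\Lambda(a,s)}.$$

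*Proof.* (a) Taking $z=0$ gives $\Lambda\le-\log\Phi(s)\le\log2$. The minimum can therefore be restricted to $z\le\sqrt{2\log2}$, which gives continuity and positivity. Strict monotonicity holds because $\Phi$ is strictly increasing and the minimizer is positive when $a>0$. For the limits, take $z=0$ as $s\to\infty$, and $z=a^{-1/4}$ as $a\to\infty$.

(b) The claims about $p(\cdot,w)$ follow from (a). Also by (a), $p$ is continuous, decreases strictly in $w$ where it is positive, and diverges as $w\downarrow0$. It vanishes at $w=\log2$, and it is positive for small $a$ when $w<\log2$. Dominated and monotone convergence give the claim about $\Gamma$.

(c) Let $z$ be a minimizer and $\phi$ the normal density. The event $\{M_2>z\sqrt K,\ M_1<s+\sqrt a\,z\}$ has probability at least $\Phi(-z\sqrt K)\Phi(s+\sqrt a\,z)^K$. The lower bound follows from $\Phi(-t)\ge\phi(t)/(1+t)$ for $t\ge0$.

For the upper bound, the definition of $\Lambda$ gives
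$$\Phi\big(s+\sqrt{a/K}\,M_2^+\big)^K\le e^{-K\Lambda(a,s)}e^{(M_2^+)^2/2}.$$
The density of $M_2$ is at most $k\phi$. Splitting the expectation at $M_2=2\sqrt K$ bounds the probability by $(1+k\sqrt K)e^{-K\Lambda(a,s)}+ke^{-2K}$, which suffices. ∎

In particular, suppose that the only subsidy in round $n$ is an $\mathcal F_n$-measurable bonus $s$ for minority candidates. Then
$$\Pr[\text{minority hire}\mid\mathcal F_n]\ge\frac1{6\sqrt K}\exp\Big\{-K\Lambda\Big(\frac{Kr_2^2}{r_1^2},\frac s{r_1}\Big)\Big\}.\tag{3}$$

**Lemma 8 (Exclusion Causes Regret).** Let $d\le T\le N$. With probability $1-o(1)$, either more than $d$ minority workers are hired in the first $T$ rounds, or $\mathrm{Reg}\ge T/K^3-d$.

*Proof.* With probability $1-o(1)$, both norms $\|\theta_g\|$ lie in $[0.9,1.1]$. Condition on such coefficients. Call a round *decisive* if the first minority candidate has $q_i\ge2\|\theta_2\|\sqrt{\log K}$ and all majority candidates have $q_i\le\|\theta_1\|\sqrt{2\log K}$.

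Rounds are decisive independently, with probability at least $\frac12\Phi(-2\sqrt{\log K})\ge2K^{-3}$. By Chebyshev's inequality, at least $T/K^3$ of the first $T$ rounds are decisive with probability $1-o(1)$. A majority hire in a decisive round adds at least one to regret. ∎

**Lemma 9 (Regular Hiring Bounds Regret).** Fix $w>0$ and let $0\le m\le d$. Suppose that events $\mathcal C_n\in\mathcal F_n$, for $m<n\le N$, hold simultaneously with probability at least $1-N^{-7}$. Suppose also that, on $\mathcal C_n$,

(i) each group is hired in round $n$ with conditional probability at least $e^{-wK}$, and

(ii) no subsidy is offered if $N_2(n)\ge Kd$.

Then $\mathbb E[\mathrm{Reg}]\le d\exp\{(\min\{\nu,w\}+o(1))K\}$.

*Proof.* Let $\mathrm{reg}(n)$ be the regret in round $n$. Since $\mathrm{reg}(n)\le2\max_i|q_i|$ and $\mathbb E[q_i^2]=1$, every event $\mathcal A$ satisfies
$$\mathbb E[\mathrm{reg}(n);\mathcal A]\le2\sqrt{(K+k)\Pr[\mathcal A]}.\tag{4}$$
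This proves the bound with exponent $\nu$. Put $T=m+\lceil2Kde^{wK}\rceil$. By (4), we may assume $T<N$.

Count the hires of a group in rounds $m+1,\dots,T$, also counting any round in which $\mathcal C_n$ fails. By (i), this count stochastically dominates a binomial variable with mean at least $2Kd$. It is therefore at least $Kd$, except with probability $e^{-Kd/4}$. For $n>T$, the event
$$\mathcal E_n=\mathcal C_n\cap\mathcal G_n\cap\{N_1(n),N_2(n)\ge Kd\}$$
thus fails with probability at most $N^{-6}$. By (4), it suffices to prove $\sum_{n>T}\mathbb E[\mathrm{reg}(n);\mathcal E_n]\le dK^{O(1)}$. On $\mathcal E_n$, no subsidy is offered and $r_1,r_2\in[1/2,2]$.

*Step 1: regret is bounded by posterior variance.* For centered jointly normal $U,V$ with correlation $\varrho$,
$$\mathbb E[U^+;V\le0]=\frac{\mathrm{sd}(U)(1-\varrho)}{2\sqrt{2\pi}}\le\frac{\mathrm{Var}(U-V)}{4\sqrt{2\pi}\,\mathrm{sd}(V)}.$$
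On $\mathcal E_n$, we have $\mathrm{reg}(n)\le\sum_{i\ne j}(q_i-q_j)^+\mathbf 1[\hat q_i\le\hat q_j]$. Given $\mathcal F_n$ and the coefficients, apply the display to $U=q_i-q_j$ and $V=\hat q_i-\hat q_j$. Here $\mathrm{Var}(V)\ge1/2$ and $\mathrm{Var}(U-V)\le2\sum_g\|\theta_g-\hat\theta_g\|^2$. Averaging over the posterior gives
$$\mathbb E[\mathrm{reg}(n)\mid\mathcal F_n]\le2(K+k)^2(\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2)\quad\text{on }\mathcal E_n.\tag{5}$$

*Step 2: the posterior variances have a small sum.* We use the standard log-determinant potential. Let $t=\sqrt{2\log(K+k)}$, and fix a candidate $i$ of group $g$. On $\mathcal E_n$, this candidate is hired if $\hat q_i/r_g>4t$ and all other such ratios are at most $t$. This has probability at least $\frac12\Phi(-4t)\ge2K^{-17}$. Hence the event $\mathcal H$ that $i$ is hired and $\|x_i\|^2\le2d$ has conditional probability at least $\pi_0=K^{-17}$.

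Any standard normal $\zeta$ satisfies $\Pr[|\zeta|<\pi_0/2]\le\pi_0/2$, and so $\mathbb E[\zeta^2;\mathcal H]\ge\pi_0^3/8$. Diagonalizing $\Sigma_g$ gives
$$\mathbb E[x_i'\Sigma_gx_i;\mathcal H\mid\mathcal F_n]\ge\pi_0^3\operatorname{tr}\Sigma_g/8.$$
Let $L_g=\log\det(I_d+X_g'X_g/\lambda)$, which is nonnegative and never decreases. On $\mathcal H$, we have $x_i'\Sigma_gx_i\le2$, because $\Sigma_g\preceq I_d/d$. Thus $L_g$ increases by
$$\log(1+x_i'\Sigma_gx_i/\sigma^2)\ge x_i'\Sigma_gx_i/(\sigma^2+2).$$
By Jensen's inequality, the final value of $L_g$ has mean at most $d\log(1+N(K+k+2)/\lambda)=O(dK)$. Therefore $\sum_{n>T}\mathbb E[\operatorname{tr}\Sigma_g(n);\mathcal E_n]=O(dK^{52})$. Together with (5), this proves the lemma. ∎

## Appendix B Proofs

### B.1 The Price of Minority Data

The next lemma is the core of the lower bound. It applies to every initial sample allowed by Assumption 2.

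**Lemma 10.** Fix $a>0$, $0<w<\Lambda(a,0)$, and $0\le\beta<\frac23c_ka^{3/2}$. The probability that $\mathrm{Sub}\le\beta DK^{-3/2}$ and that at least $aD/K$ minority workers are hired in the first $T_w$ rounds tends to zero.

*Proof.* Let $m=\lceil aD/K\rceil$ and $\rho=\sqrt{a/K}$, so that $m\rho=(a^{3/2}+o(1))DK^{-3/2}$. Fix a small $\eta>0$, and put $H=2c_k/\eta$. We work on $\mathcal G$.

Call a round $n\le T_w$ *live* if fewer than $m$ minority workers were hired in rounds $1,\dots,n-1$. In live rounds, $r_2\le(1+o(1))\rho\le2\rho$. Call a round *cheap* if $r_1M_1-r_2M_2<H\rho$.

*Step 1: with probability $1-o(1)$, at most $\eta m/2$ live rounds with $N_1(n)\ge\eta m$ are cheap.*

By continuity, choose $a'>a$ and $s>0$ with $\Lambda(a',s)>w$. By (2), there is a constant $A$ such that $r_1\ge1/2$ and $r_2/r_1\le\sqrt{a'/K}$ in live rounds with $N_1(n)\ge Ad$. We consider three ranges.

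1. Suppose $\eta m\le N_1(n)<20m$. A live round then has $n\le21m$, and (2) gives $r_1\ge\sqrt\eta\,\rho/2$. If the round is cheap, then $\frac{\sqrt\eta}{2}M_1<H+2M_2^+$. This inequality has probability $o(1)$, because $M_1\to\infty$ in probability.

2. Suppose $20m\le N_1(n)<Ad$. A live round then has $n\le Ad+m$ and $r_1\ge4\rho$. If it is cheap, then $4M_1<H+2M_2^+$. This inequality has probability at most
$$\Pr\big[M_1\le\sqrt{\log K}\big]+\Pr\big[M_2>2\sqrt{\log K}-H/2\big]\le e^{-K^{1/2-o(1)}}+K^{-2+o(1)}=o(1/K).$$

3. Suppose $N_1(n)\ge Ad$. A cheap live round has $M_1\le s+\sqrt{a'/K}\,M_2^+$, because $2H\rho\le s$. By Lemma 7(c), the expected number of rounds $n\le T_w$ satisfying this inequality is at most $3k\sqrt K\,d\,e^{-(\Lambda(a',s)-w)K}$.

In each range, the cheap live rounds belong to a set defined by the i.i.d. pairs $(M_1,M_2)$ alone, whose expected size is $o(m)$. Markov's inequality completes the step.

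*Step 2: the minority must receive almost all early jobs.*

Suppose that the conclusion of Step 1 and the event in the lemma both hold. Then $\mathrm{Sub}\le c_km\rho$. By (1), at most $c_km/H=\eta m/2$ minority hires occur in rounds that are not cheap. The first $m$ minority hires occur in live rounds, so at least $(1-\eta)m$ of them occur while $N_1(n)<\eta m$.

Since $N_1$ is nondecreasing, $N_1(n)<\eta m$ for all $n\le m':=\lfloor(1-\eta)m\rfloor$. Thus at most $\eta m$ of the first $m'$ jobs go to the majority, and $N_2(n)\ge n-\eta m$ for $n\le m'$. By (2), $v(j)\ge j/D-O(K^{-2})$ for $j\le m$. Hence, for $n\le m'$,
$$r_2(n)\ge\sqrt{(n-\eta m)^+/D}-O(1/K)\ge\sqrt{n/D}-2\sqrt\eta\,\rho.$$

*Step 3: these jobs exceed the budget.*

Let $Z_n=M_2(n)^-\,\mathbf 1[M_1(n)\ge0]$. These variables are i.i.d., with mean $c_k(1-2^{-K})$, second moment at most $1/2$, and bounded fourth moment. By Chebyshev's inequality, with probability $1-o(1)$,
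$$\sum_{n\le m}\sqrt{n/D}\,Z_n=\big(\tfrac23c_k+o(1)\big)m\rho,\qquad\sum_{n\le m}Z_n^2\le m.$$
By (1), a minority hire in round $n$ costs at least $r_2(n)Z_n$. Let $S$ consist of the rounds $n\le m$ that come after $m'$ or go to the majority. Step 2 gives $|S|\le3\eta m$. By the Cauchy–Schwarz inequality, $\sum_{n\le m}Z_n\le m$ and $\sum_{n\in S}Z_n\le\sqrt{3\eta}\,m$. Therefore
$$\begin{aligned}\mathrm{Sub}&\ge\sum_{n\le m}\sqrt{n/D}\,Z_n-2\sqrt\eta\,\rho\sum_{n\le m}Z_n-\sqrt{m/D}\sum_{n\in S}Z_n\\&\ge\big(\tfrac23c_k-4\sqrt\eta-o(1)\big)m\rho.\end{aligned}$$
For sufficiently small $\eta$, this exceeds $\beta DK^{-3/2}$, a contradiction. ∎

### B.2 Proof of Theorem 1

Every sufficiently small $a>0$ satisfies $\Lambda(a,0)>w$. Lemma 10 with $\beta=0$ proves the first conclusion. Lemma 8 then gives the regret lower bound as $w\uparrow\log2$.

Under laissez-faire, the minority is hired whenever $M_2>0>M_1$, and the majority whenever $M_1>0>M_2$. Both events have probability at least $2^{-K-1}$. Lemma 9, with $m=0$ and any exponent above $\log2$, gives the upper bound.

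Now let $\theta_1=\theta_2=\theta$ be a fixed unit vector. Lemma 10 uses the prior only through $\Pr[\mathcal G]\to1$, so it suffices to prove this limit. Under laissez-faire, rotating one group's coefficient and characteristics together changes neither hires nor spreads. Thus $\Pr[\mathcal G^c\mid\theta_1,\theta_2]$ depends only on the two norms.

The density of $\|\theta_g\|$ exceeds one on $[1-N^{-2},1+N^{-2}]$, so both norms lie in this interval with prior probability at least $N^{-4}$. By Lemma 6, some pair of norms $(t_1,t_2)$ in the interval has failure probability at most $N^{-4}$. There are fewer than $N^2$ workers, each with $\mathbb E[(x_i'\theta)^2]=1$. Hence the Kullback–Leibler divergence between the histories under $(\theta,\theta)$ and $(t_1\theta,t_2\theta)$ is at most $N^{-2}/(2\sigma^2)$. Pinsker's inequality completes the proof. ∎

### B.3 Proof of Theorem 2

Let $a^*=(3\beta/(2c_k))^{2/3}$.

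**Lower bound.** Choose $a>a^*$, $0<w<\Lambda(a,0)$, and $\beta<\beta'<\frac23c_ka^{3/2}$. Under any mechanism within the budget, Markov's inequality gives
$$\Pr[\mathrm{Sub}\le\beta'DK^{-3/2}]\ge1-\beta/\beta'.$$
By Lemmas 10 and 8,
$$\mathbb E[\mathrm{Reg}]\ge(1-\beta/\beta'-o(1))(T_w/K^3-d)=d\,e^{(\min\{\nu,w\}-o(1))K}.$$
Let $w\uparrow\Lambda(a,0)$ and then $a\downarrow a^*$.

**Upper bound.** Theorem 1 covers $\beta=0$. Otherwise, use the front-loaded rule with $0<a<a^*$, and put $m=\lceil aD/K\rceil$.

In rounds $n\le m$, the firm's payoff from minority candidate $i$ is $\delta+\delta\log(1+e^{\hat q_i/\delta})$. This exceeds $\delta$ and increases in $\hat q_i$. Only the best minority candidate can therefore be paid for, and the payment is at most $2\delta+r_2M_2^-$.

On $\mathcal G_n$, we have $r_2(n)^2\le n/D+2K^{-2}$. Also, $\mathbb E[r_2(n);\mathcal G_n^c]\le N^{-4}$, because $\mathbb E[r_2(n)^2]\le1$. Since $M_2(n)$ is independent of $\mathcal F_n$,
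$$\mathbb E[\mathrm{Sub}]\le\sum_{n\le m}\Big(2\delta+c_k\big(\sqrt{n/D}+2/K\big)\Big)=\big(\tfrac23c_ka^{3/2}+o(1)\big)DK^{-3/2}.$$
The rule is thus within the budget.

On $\mathcal G$, as long as $N_1(n)\le2d/K^2$, we have $r_1\le2/K$. A majority hire in a round $n\le m$ then requires $M_1>K^{1/4}/2$, which has probability at most $Ke^{-\sqrt K/8}$. By the Chernoff bound, fewer than $d/K^2$ of the first $m$ rounds satisfy this inequality, except with probability $2^{-d/K^2}\le N^{-8}$. Outside these exceptional events, induction gives $N_1(m+1)\le2d/K^2$ and $N_2(m+1)\ge m-d/K^2$.

For $n>m$, let $\mathcal C_n=\mathcal G_n\cap\{N_2(n)\ge m-d/K^2\}$. On this event, $Kr_2^2/r_1^2\ge a-o(1)$. By (3), the minority is hired with conditional probability at least $e^{-(\Lambda(a,0)+o(1))K}$. The majority is hired with conditional probability at least $\Pr[M_1>0>M_2]\ge2^{-k-1}$. Lemma 9 therefore applies with every $w>\Lambda(a,0)$. Let $a\uparrow a^*$. ∎

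### B.4 Proof of Theorem 3

In an established market, $r_1(n)=1+o(1)$ on $\mathcal G_n$, uniformly in $n$.

**Lower bound.** Fix $0<w<\Gamma^{-1}(\beta)$ and $\beta<\beta'<\Gamma(w)$. By Lemma 7(b), there are $h,\varepsilon\in(0,1)$ and an integer $J$ such that
$$s_j=(1-\varepsilon)\,p((j+1)h,w)\quad\text{satisfy}\quad h\sum_{j=1}^Js_j>\beta'.$$
Divide the minority hires into consecutive blocks of size $m=\lfloor hD/K\rfloor$. On $\mathcal G$, a hire in block $j\le J$ is made with $r_2/r_1\le\sqrt{(j+1)h/K}$.

If $s_j>0$, then $\Lambda((j+1)h,s_j)>w$. By Lemma 7(c) and Markov's inequality, with probability $1-o(1)$, only $o(m)$ rounds $n\le T_w$ satisfy
$$M_1\le s_j+\sqrt{(j+1)h/K}\,M_2^+.$$
By (1), every other block-$j$ hire up to round $T_w$ costs at least $r_1s_j$. Hence, outside an event of probability $o(1)$, completing $J$ blocks by round $T_w$ costs at least
$$(1-o(1))\,m\sum_{j\le J}s_j>\beta'D/K.$$
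A mechanism within the budget therefore makes fewer than $Jm\le d$ minority hires by round $T_w$ with probability at least $1-\beta/\beta'-o(1)$. Lemma 8 gives $\mathbb E[\mathrm{Reg}]\ge de^{(\min\{\nu,w\}-o(1))K}$. Let $w\uparrow\Gamma^{-1}(\beta)$.

**Upper bound.** Theorem 1 covers $\beta=0$. Otherwise, use the declining rule with $\Gamma^{-1}(\beta)<w<\log2$. Since $p(\cdot,w)$ is nonincreasing, every sample path satisfies
$$\mathrm{Sub}\le\sum_{j\ge0}p(jK/D,w)\le p(0,w)+\Gamma(w)D/K\le\beta D/K.$$

Choose $\bar a$ with $p(\bar a,w)=0$. After $j$ minority hires, put $a=\min\{jK/D,\bar a\}$, so that the current bonus is $s=p(a,w)$. On $\mathcal G_n$, we have $Kr_2^2/r_1^2\ge a-o(1)$ and $s/r_1\ge s-o(1)$, uniformly in $j$.

Now $\Lambda(a,s)\le w$, and $\Lambda$ is monotone and uniformly continuous on compact sets. By (3), the minority is hired with conditional probability at least $e^{-(w+o(1))K}$. The majority is hired whenever $M_2<0$ and $M_1>2p(0,w)$, which has probability at least $2^{-k-1}$. The bonus is zero once $N_2(n)\ge Kd$.

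Lemma 9 thus applies with $m=0$, $\mathcal C_n=\mathcal G_n$, and every exponent above $w$. Let $w\downarrow\Gamma^{-1}(\beta)$. ∎

### B.5 Proof of Theorem 5

In rounds $n\le d/4$, the null space of $X_2(n)$ has dimension at least $d/2$. Let $\Pi$ be the orthogonal projection onto it. The UCB subsidy for a minority candidate is at least $b\|\Pi x_i\|/\sqrt\lambda\ge\|\Pi x_i\|$.

By Lemma 6 and the chi-squared and normal tail bounds, the following hold in all these rounds with probability $1-o(1)$: both spreads are at most $2$, every minority candidate has $\|\Pi x_i\|\ge\sqrt d/2$, and every candidate has $|\hat q_i|\le\sqrt d/12$. The minority subsidy then exceeds the hybrid threshold, so both rules offer it.

The hired worker must yield the firm at least as much as a minority candidate does. That worker's subsidy is therefore at least $\sqrt d/2-\sqrt d/6=\sqrt d/3$. Summing over $\lfloor d/4\rfloor$ rounds gives $\mathrm{Sub}\ge d^{3/2}/13$. ∎
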